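# Exact Label Propagation in Time Almost Linear in the Smallest Separated Pruning Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation defines $cn$ scores for $n$ nodes and $c$ labels, but reports only the best label at each node. Fujiwara and Irie (2014) used lower and upper bounds to skip score computations without changing any label. We ask how much can be skipped on a given instance, and whether an algorithm can achieve that saving without knowing the answer.

We first determine the exact score intervals implied by any subset of the $cn$ propagation equations, together with nonnegativity and a cap on each node's total score. The subset is an *$\varepsilon$-certificate* if every winning interval stays above its rivals when all intervals are extended by $\varepsilon$ times their widths. We then give a Las Vegas algorithm for nonnegatively weighted graphs, directed or undirected, without ties. If an $\varepsilon$-certificate of total degree $k$ exists, it finds all labels in $(k/\varepsilon)^{1+\eta}$ expected arithmetic operations for any fixed $\eta>0$, up to factors polylogarithmic in $n$, $1/\varepsilon$, the inverse margin and $1/(1-\alpha)$. Here $\alpha$ is the damping parameter. For fixed $\alpha$ the exponent is $1$.

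## 1. Introduction

Label propagation (Zhou et al., 2003; Zhu et al., 2003) solves one linear system for each label and assigns each node the label with the largest score. On a graph with $m$ edges, nearly linear time solvers (Spielman & Teng, 2004; Cohen et al., 2018) do this in about $cm$ operations. When there are many labels, most of that work goes into scores that have no bearing on the output.

Fujiwara and Irie (2014) maintain an interval around each score and retire a label once no decision depends on it. Their labels are exact. However, their first iteration already visits all $cn$ node–label pairs, and their analysis does not compare the work done with the work needed.

We compare with the best choice of pairs in hindsight. Imagine a competitor who knows the solution and selects a set $Z$ of node–label pairs. It pays once for the edges at these pairs. It may then make any valid deduction, free of charge, from three sources: the propagation equations at $Z$, the nonnegativity of scores, and the best cap on each node's total score. We require only that its intervals separate each winner from its rivals by an $\varepsilon$ fraction of their widths. If the competitor pays $k$, our algorithm returns all labels in expected time

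$$\tilde O\!\left(\frac k\varepsilon\cdot\min\left\{\left(\frac k\varepsilon\right)^{\eta},\ \frac1{1-\alpha}\right\}\right)$$

for any fixed $\eta>0$ (Theorem 2). This includes finding its own pairs and solving on them, and it needs no knowledge of $k$, $\varepsilon$ or the margin. We assume nonnegative weights and no ties, and $\tilde O$ hides powers of logarithms, including that of the inverse margin. The value of $k$ lies between $\Omega(m)$ and $O(cm)$, depending on the instance.

Earlier methods for many labels compress the scores with count-min sketches (Talukdar & Cohen, 2014) or retain a few labels per node (Ravi & Diao, 2016). They are approximate, and the sketch size needed to guarantee exact labels grows polynomially with the inverse margin. Instance optimality (Fagin et al., 2003) has been studied for bounded-error estimation of a single PageRank value (Thorup & Wang, 2025; Bertram et al., 2026). Křetínský and Meggendorfer (2020) certify probabilities by a set of states that a process rarely leaves, which they find heuristically. Our problem has $n$ simultaneous error-free decisions that share work. Moreover, computing one label tightens the upper bounds of the others.

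Several ingredients have antecedents. We use forward and backward propagation (Andersen et al., 2006; 2008) and the deposit rule of the divisible sandpile (Levine & Peres, 2009). Extending both ends of an unresolved path is familiar from bidirectional shortest-path search (Chen et al., 2017). Effort inversely proportional to rank appears in best-arm identification (Audibert et al., 2010). Our auxiliary Lemma 5 is a directed relative of local PageRank methods that grow an active set with Laplacian solves (Wei & Yang, 2026; Cui et al., 2026; Li et al., 2026).

Section 2 fixes notation. Section 3 presents the algorithm and its analysis. Section 4 evaluates the benchmark and gives evidence that separation cannot be dropped. Section 5 concludes.

## 2. Preliminary

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $n,m,c,q$ | Numbers of nodes, nonzeros of $S$, labels and label groups |
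| $V$ | Set of node–label pairs |
| $P,y,f$ | Propagation matrix, seed vector and score vector on $V$ |
| $\Sigma$ | Summation over a label group |
| $d(v),\ \mathrm{vol}(Z)$ | Cost of a pair and of a set of pairs |
| $G_Z,H_Z$ | Weights of walks inside $Z$ and of walks leaving $Z$ |
| $\underline f_Z,\overline f_Z,\omega_Z$ | Lower bound, upper bound and width |
| $\gamma,\ T$ | Margin, and $n/(1-\alpha)$ |

Let $X$ be the nodes and $L$ the labels, with $2\le c\le n$. The nonnegative matrix $S$ has $m\ge n$ nonzeros. It is either the normalization $D^{-1/2}WD^{-1/2}$ of a symmetric weight matrix or any row-stochastic matrix. In both cases all entries of all powers of $S$ lie in $[0,1]$.

Put $Y_{xl}=1$ if $x$ is a seed with label $l$, and $Y_{xl}=0$ otherwise. Each seed has one label. For $0<\alpha<1$, the scores are the entries of $(1-\alpha)(I-\alpha S)^{-1}Y$. We assume that at every node the largest score exceeds the second largest by at least $\gamma\in(0,1]$.

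We work on the set of pairs $V=X\times L$. Let $P$ consist of one copy of $\alpha S$ for each label, and let $y(x,l)=(1-\alpha)Y_{xl}$. The score vector solves

$$f=Pf+y.\tag{1}$$

There is one equation per pair. The row and column sums of $G=(I-P)^{-1}$ are at most $T=n/(1-\alpha)$. The cost $d(x,l)$ is one plus the numbers of nonzeros in row $x$ and in column $x$ of $S$. We write $\mathrm{vol}(Z)=\sum_{v\in Z}d(v)$.

For generality, the labels come partitioned into $q$ groups; the introduction describes $q=1$. Define $(\Sigma g)(x,l)=\sum_j g(x,j)$, where $j$ ranges over the group of $l$. The matrix $\Sigma$ is symmetric and commutes with $P$. Also $\Sigma f\le T$. Inequalities between vectors or matrices are entrywise.

For $Z\subseteq V$, let $G_Z$ be $(I-P_{ZZ})^{-1}$ padded with zeros, and put

$$H_Z=I-G_Z(I-P).$$

The weight of a walk is the product of its entries of $P$. Thus $G_Z(u,v)$ is the weight of the walks from $u$ to $v$ inside $Z$. Likewise, $H_Z(u,v)$ is the weight of the walks from $u$ to $v$ whose last pair is their only pair outside $Z$. The following facts are immediate.

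- $0\le H_Z\le G$, $\ H_ZG\le G$ and $H_Z^2=H_Z$.
- $H_Zh$ equals $h$ outside $Z$, depends only on those values, and satisfies $(I-P)H_Zh=0$ on $Z$.
- If $Ph\le h$, then $H_Zh\le h$.

Time is measured in real arithmetic operations and comparisons. We use one external algorithm (Ahmadinejad et al., 2019, Theorem 2, with the solver of Cohen et al., 2018). Let $Q\ge0$ have spectral radius below one, and order and number of nonzeros at most $s$. Let $\Theta$ bound the row and column sums of $(I-Q)^{-1}$. Then a system in $I-Q$ can be solved to relative Euclidean residual $\iota$ in expected time $s\log^{O(1)}(2s\Theta/\iota)$. Checking the residual and repeating on failure makes the result always valid.

For a row vector $\mu$, called the *source*, the *residual* of $u$ is $\mu-u(I-Q)$. We need solutions with one-sided error.

**Lemma 1 (Sweep)** *Let $Q\ge0$ have spectral radius below one and at most $d(v)$ nonzeros in row $v$. Let $\Theta$ bound the row sums of $(I-Q)^{-1}$. Given $\mu\ge0$, a set $B$ and a tolerance $\zeta>0$, we can compute $u\ge0$, supported on $B$, whose residual is nonnegative everywhere and has sum at most $\zeta$ on $B$. The expected time is $\mathrm{vol}(B)$ times a polylogarithm of $|B|\Theta(2+\|\mu_B\|_1/\zeta)$.*

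**Proof** Work with $Q_{BB}$; the column sums of $(I-Q_{BB})^{-1}$ are at most $|B|\Theta$. Put $\iota=\zeta/(2|B|\Theta)$. Solve with right-hand side $\mu_B-\iota$ to residual at most $\iota$ in each coordinate. The result $\tilde u$ has residual in $[0,2\iota]$ on $B$ for the source $\mu$. Hence the exact solution $u^*\ge0$ satisfies $\tilde u\le u^*$ and $\|u^*-\tilde u\|_1\le\zeta$.

Take $u=\max(\tilde u,0)$. Where $u=0$, its residual is nonnegative. Elsewhere its residual is at least that of $\tilde u$. On $B$ the residual equals $(u^*-u)(I-Q_{BB})\le u^*-u$, whose sum is at most $\zeta$. □

We call this a *sweep of $\mu$ on $B$*. Column vectors are swept by transposition.

## 3. Proposed method

Section 3.1 outlines the approach. Sections 3.2 and 3.3 develop the bounds and the selection of pairs. Sections 3.4 and 3.5 state and analyze the algorithm, and Section 3.6 gives two extensions.

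### 3.1. Ideas

A walk widens the interval of $(x,l)$ when the selected equations cannot tell whether it ends at label $l$. It can be resolved forward, by selecting $l$ along its beginning, or backward, by selecting its final label along its end. The competitor may use a different meeting point for every walk.

We do not search for these meeting points. If the competitor resolves a walk and we do not, then its set contains our first missing pair or our last one. It therefore suffices to grow our set from both sides until the unresolved weight is thinly spread. Both growth processes are guided by vectors shared by all labels of a group, so the guidance costs only $O(q)$ global solves.

It remains to decide which intervals to shorten. Apart from the winner, the labels that obstruct a decision form a prefix in the order of upper bounds. Weighting rank $i$ by $1/i$ serves every possible prefix at once.

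### 3.2. Lower/upper bounds

**Definition 1 (Consistent scores)** *A vector $g$ is $Z$-consistent if $g\ge0$, $\ \Sigma g\le\Sigma f$, and $g=Pg+y$ at every pair of $Z$.*

**Definition 2 (Lower/upper bounds)** *Put*

$$\underline f_Z=G_Zy,\qquad e_Z=\Sigma(f-\underline f_Z),\qquad \omega_Z=H_Ze_Z,\qquad \overline f_Z=\underline f_Z+\omega_Z .$$

These bounds capture everything that the selected equations imply about the winner.

**Lemma 2 (Tightness)** *Every $Z$-consistent $g$, including $f$, satisfies $\underline f_Z\le g\le\overline f_Z$. For each label $j$, some $Z$-consistent vector equals $\overline f_Z$ on label $j$ and $\underline f_Z$ on all other labels. Moreover, $\omega_Z\le e_Z$.*

**Proof** The equations on $Z$ give $G_Z(I-P)g=G_Zy$. Hence $\Delta=g-\underline f_Z$ equals $H_Zg\ge0$. The cap gives $\Delta\le\Sigma\Delta\le e_Z$, so $\Delta=H_Z\Delta\le\omega_Z$.

The vector $y-(I-P)\underline f_Z$ vanishes on $Z$ and is nonnegative elsewhere. Applying $\Sigma$ gives $(I-P)e_Z\ge0$, so $\omega_Z\le e_Z$. Let $\Delta$ equal $\omega_Z$ on label $j$ and zero on the other labels. Then $(I-P)\Delta=0$ on $Z$ and $\Sigma\Delta\le e_Z$. Thus $\underline f_Z+\Delta$ is consistent. □

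In particular, the intervals shrink when $Z$ grows.

**Definition 3 (Certificate)** *For $0\le\varepsilon\le1$, a set $Z$ is an $\varepsilon$-certificate if, for every node $x$, its winning label $l$ and every $j\ne l$,*

$$\underline f_Z(x,l)-\varepsilon\,\omega_Z(x,l)\;>\;\overline f_Z(x,j)+\varepsilon\,\omega_Z(x,j).$$

By Lemma 2, $Z$ is a $0$-certificate exactly when all $Z$-consistent vectors have the same strict winners. The set $V$ is always a $1$-certificate. Every certificate contains the winning pair at each node, so its volume is at least $m$.

### 3.3. Pair set

Fix a comparison set $Z$, which is used only in the analysis.

A *trail* of $(x,l)$ is a walk $x=x_0,\dots,x_t$ in the graph that ends at a seed whose label $j$ lies in the group of $l$. Its weight is $(1-\alpha)\prod_i\alpha S_{x_{i-1}x_i}$. The trail is *ambiguous for $A\subseteq V$* if there are times $s\le s'$ with

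$$(x_s,l)\notin A\quad\text{and}\quad(x_{s'},j)\notin A.$$

Since $\omega_A=H_A\Sigma H_Af$, splitting at the first such $s$ shows that $\omega_A(x,l)$ is the total weight of the ambiguous trails.

**Definition 4 (Regret)** *$R_A(x,l)$ is the total weight of the trails of $(x,l)$ that are ambiguous for $A$ but not for $Z$.*

**Lemma 3 (Regret)** *The vector $R_A$ is at most $T$ and does not increase when $A$ grows. Furthermore,*

$$\underline f_A\ge\underline f_Z-R_A,\qquad \overline f_A\le\overline f_Z+R_A,\qquad \omega_A\le\omega_Z+R_A.$$

**Proof** All trails together weigh $\Sigma f\le T$, and enlarging $A$ creates no ambiguity. The lower bound counts the unambiguous trails with $j=l$. The upper bound counts all trails with $j=l$ and the ambiguous trails with $j\neq l$. The width counts all ambiguous trails. In each case, a trail that makes $A$ worse than $Z$ is counted in $R_A$. □

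The next lemma is the central step. Its hypotheses do not mention $Z$, so it controls the regret against every competitor at once.

**Lemma 4 (Two-sided cover)** *Let $A\subseteq B$ and let $b\ge0$ be a row vector. Let a column vector $h$ and a row vector $w$ satisfy*

$$h\ge e_A,\quad Ph\le h,\qquad w\ge bH_AG\Sigma,\quad wP\le w.$$

*Suppose that $\kappa>0$, and that a row vector $z\ge0$ and a column vector $z'\ge0$, both supported on $B$, satisfy for every $v$*

$$\big(b-z(I-P)\big)(v)\,h(v)\le\kappa d(v),\qquad w(v)\,\big(y-(I-P)z'\big)(v)\le\kappa d(v).$$

*Then $bR_B\le2\kappa\,\mathrm{vol}(Z)$.*

**Proof** Take a trail counted in $R_B(x,l)$. Let $s$ be the first time with $(x_s,l)\notin B$, and $s'$ the last time with $(x_{s'},j)\notin B$. Then $s\le s'$. The trail is not ambiguous for $Z$, so at least one of the following holds:

1. $(x_i,l)\in Z$ for all $i\le s$;
2. $(x_i,j)\in Z$ for all $i\ge s'$.

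In case 1, the beginning of the trail stays in $Z\cap B$ until it reaches $Z\setminus B$ at time $s$. The rest of the trail visits a $j$-pair outside $A$. All such continuations together weigh $e_A(x_s,l)\le h(x_s,l)$. Hence these trails contribute at most $b\phi$ to $bR_B$, where

$$\phi=H_{Z\cap B}\big(h\,\mathbf 1_{Z\setminus B}\big).$$

We have $0\le\phi\le H_{Z\cap B}h\le h$, and $\phi=0$ outside $Z$. The vector $(I-P)\phi$ vanishes on $Z\cap B$. It is nonpositive on $B\setminus Z$, because $\phi$ vanishes there. Therefore $z(I-P)\phi\le0$, and

$$b\phi\le\big(b-z(I-P)\big)\phi\le\sum_{v\in Z}\kappa d(v).$$

In case 2, read the trail backward from its seed. It stays in $Z\cap B$ until it reaches $Z\setminus B$ at time $s'$. The part $x_0,\dots,x_{s'}$ visits an $l$-pair outside $A$. Sum the weights of all such parts over $x$ and over $l$ in the group of $j$, with coefficients $b(x,l)$. The sum is $(bH_AG\Sigma)(x_{s'},j)\le w(x_{s'},j)$. The argument of case 1, with $P^\top,y^\top,w^\top,z'^\top$ in place of $P,b,h,z$, bounds this contribution by $\kappa\,\mathrm{vol}(Z)$ too. □

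The following subroutine finds sets that support such vectors.

**Lemma 5 (Spread)** *Fix $\eta>0$. Let $Q$ be $P$ or $P^\top$. Let $h>0$ satisfy $Qh\le h$, with entries readable in constant time, and put $\Theta=T\max h/\min h$. Suppose $\mu\ge0$, $\rho>0$, $N\ge2$ and $\mu h\le N\rho$. We can compute a set $B=\mathrm{Spread}(Q,h,\mu,\rho)$ of volume at most $N$ that supports some $z\ge0$ with*

$$\big(\mu-z(I-Q)\big)(v)\,h(v)\le3\rho\,d(v)\quad\text{for all }v.$$

*The expected time is $\big(|\mathrm{supp}\,\mu|+N\min\{N^\eta,1/(1-\alpha)\}\big)\log^{O(1)}(N\Theta)$.*

**Proof** Replace $Q(u,v)$ by $Q(u,v)h(v)/h(u)$, and $\mu(v)$ by $\mu(v)h(v)/\rho$. Now $Q$ is substochastic, the row sums of $(I-Q)^{-1}$ are at most $\Theta$, and $\mu$ has total mass at most $N$. We need a vector with residual at most $3d$.

We give two methods. Each maintains a vector $r\ge0$, initially $\mu$, in a search tree ordered by $r(v)/d(v)$. When a pair $v$ is first selected it *pays*: we subtract $d(v)$ from $r(v)$. No other step increases the total mass, so the selected volume is at most $N$.

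*First method.* While some $v$ has $r(v)\ge2d(v)$, select it, let it pay if it has not yet paid, and move its remaining mass one step along $Q$. Let $z(v)$ be the total mass moved from $v$. At termination, the residual of $z$ is $r$ plus the payments, which is at most $3d$.

A step at $v$ moves at least $d(v)$ mass and changes $O(d(v))$ entries. The row sums of $Q^t$ are at most $\min\{1,\Theta\alpha^t\}$. Hence the total mass moved is $O(N\log\Theta/(1-\alpha))$, which gives the second term of the minimum.

*Second method.* Put

$$J=\lceil2/\eta\rceil,\quad \beta=\lceil N^{1/J}\rceil,\quad \theta_j=\beta^{J-j},\quad \Lambda=\lceil\log_2(N\Theta)\rceil+3,\quad p=8\beta\Lambda.$$

Return Grow$(J)$ from Algorithm 1. All calls share the vector $r$.

> **Algorithm 1** Grow$(j)$
>
> 1. If $j=0$, return $\emptyset$. Otherwise set $B:=\emptyset$.
> 2. Repeat $p$ times:
>    - Set $C:=\{v:r(v)\ge\theta_jd(v)\}$. Members of $C$ that have never paid now pay.
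>    - Set $B:=B\cup C\cup\text{Grow}(j-1)$.
>    - Sweep $r$ on $B$ with tolerance $1/2$, and replace $r$ by the residual.
> 3. Return $B$.

We prove the following by induction on $j$. If $\mu$ denotes the value of $r$ when Grow$(j)$ starts, then its output supports a vector $z\ge0$ with

$$\mathrm{res}(z):=\mu-z(I-Q)\le3\theta_jd.$$

For $j=0$ take $z=0$, since $\theta_0\ge N$.

For $j\ge1$, let $B_t$ and $r_t$ be the values after round $t$. Let $g_t$ be the sum of the outputs of all sweeps made so far in this call, including its subcalls, with $g_0=0$. Then $g_t$ is nondecreasing and supported on $B_t$. Accounting for payments,

$$0\le\mathrm{res}(g_t)\le r_t+d.$$

In particular $g_t\le\mu(I-Q)^{-1}\le N\Theta$, and $\mathrm{res}(g_t)\le\frac32d$ on $B_t$.

Let $\tilde z_t$ be the vector given by induction for the subcall of round $t$. Then $\mathrm{res}(g_{t-1}+\tilde z_t)\le3\theta_{j-1}d+d\le4\beta\theta_jd$. Since $\mu\ge0$,

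$$\mathrm{res}\big(2(g_{t-1}+\tilde z_t)\big)\le8\beta\theta_jd .$$

Define $z_t=\min\{g_t,\ 2(g_{t-1}+\tilde z_t)\}$. Because $Q\ge0$, the residual of a minimum at $v$ is at most the residual of any argument that attains the minimum at $v$. Both arguments vanish outside $B_t$. It follows that $\mathrm{res}(z_t)\le8\beta\theta_jd$ everywhere.

Call round $t$ *bad for $v$* if $\mathrm{res}(z_t)(v)>2\theta_jd(v)$. There are two kinds of bad round.

- If $v\notin B_t$, then $r_t(v)>\theta_jd(v)$. So $v$ joins $B$ in the next round, if there is one. This happens at most once.
- If $v\in B_t$, then $g_t$ does not attain the minimum at $v$, so $g_t(v)>2g_{t-1}(v)$. Also
$$2d(v)<\mathrm{res}(z_t)(v)\le(\mu+g_tQ)(v)\le g_t(v)+\tfrac32d(v),$$
so $g_t(v)>1/2$. This happens at most $\log_2(N\Theta)+2$ times.

Thus each pair has at most $\Lambda$ bad rounds. The average of $z_1,\dots,z_p$ has residual at most $(2+8\beta\Lambda/p)\theta_jd=3\theta_jd$. This completes the induction, and $\theta_J=1$.

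At level $j$, each set $C$ has volume at most $N/\theta_j\le\beta^j$. So the output has volume at most $\sum_{i=1}^jp^{j-i+1}\beta^i\le2\beta p^j$. There are $p^{J-j+1}$ rounds at level $j$ in total. By Lemma 1, each level costs $\beta p^{J+1}$ times a polylogarithm, which is $N^{1+\eta}\log^{O(1)}(N\Theta)$. □

### 3.4. Labeling algorithm

Algorithm 2 keeps a pair set $A$ and a set $U$ of undecided nodes. It takes a budget $K$, which Theorem 2 later removes. A vector is *group-constant* if, at each node, it takes one value on each label group. Steps 2 and 7 each consist of $q$ sweeps on a single copy of the graph.

> **Algorithm 2** Labeling with budget $K\ge1$
>
> Set $A:=\emptyset$ and $U:=X$. In phase $i=1,2,\dots$, put $\xi=4^{-i}$ and $\zeta=\xi/(4T^2)$. All sweeps listed here have tolerance $\zeta$.
>
> 1. Sweep $y$ on $A$, obtaining $u$ and $r=y-(I-P)u$.
> 2. Find a group-constant $h$ with $\Sigma r+\zeta\le(I-P)h\le\Sigma r+2\zeta$.
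> 3. Sweep $(I-P)h$ on $A$, obtaining $a$. Put $\mathrm{lo}=u-\xi$ and $\mathrm{hi}=u+h-a+\xi$.
> 4. If at $x\in U$ one label's $\mathrm{lo}$ exceeds every other label's $\mathrm{hi}$, output that label and remove $x$ from $U$. Stop if $U=\emptyset$.
> 5. At each $x\in U$, rank the labels by decreasing $\mathrm{hi}$. With $\hat\omega=\mathrm{hi}-\mathrm{lo}$, put $b(x,l)=1/(\mathrm{rank}(x,l)\,\hat\omega(x,l))$. Put $b=0$ at the other nodes.
> 6. Sweep the row vector $b$ on $A$, obtaining $z_0$ and $\nu=b-z_0(I-P)$.
> 7. Find a group-constant $w$ with $\nu\Sigma+\zeta\le w(I-P)\le\nu\Sigma+2\zeta$.
> 8. Put $\rho=|U|/K$. Let $\nu'$ keep only the entries of $\nu$ with $\nu(v)h(v)>\rho$. Set
> $$A:=A\cup\mathrm{Spread}(P,h,\nu',\rho)\cup\mathrm{Spread}(P^\top,w^\top,r^\top,\rho).$$

Vectors on $V$ are stored implicitly, as described in Lemma 7.

### 3.5. Theoretical analyses

**Lemma 6 (Computed intervals)** *In every phase, $\underline f_A-\mathrm{lo}$ and $\mathrm{hi}-\overline f_A$ lie in $[\xi/2,2\xi]$. Moreover,*

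$$e_A\le\Sigma Gr\le h,\qquad \zeta\le h\le2T,\qquad \max\{H_Ah,\xi\}\le\hat\omega\le\omega_A+3\xi.$$

*The intervals $[\mathrm{lo},\mathrm{hi}]$ are nested from one phase to the next.*

**Proof** We have $\underline f_A-u=G_Ar$ and $0\le G_Ar\le\Sigma G_Ar\le T\zeta$. Also $\Sigma Gr=\Sigma(f-u)=e_A+\Sigma G_Ar$. Multiplying step 2 by $G$ gives

$$\Sigma Gr+\zeta\le h\le e_A+3T\zeta\le2T.$$

The sweep of step 3 gives $H_Ah\le h-a\le H_Ah+T\zeta$. The row sums of $H_A$ are at most $T$, so $\omega_A\le h-a\le\omega_A+\xi$. Together with $T\zeta\le\xi/4$, these imply all the stated inequalities.

In the next phase the exact intervals are no larger, and each computed endpoint overshoots by at most $\xi/2$. Hence the computed intervals are nested. □

**Theorem 1 (Labeling results)** *Every label output by Algorithm 2 is the exact label. At termination, $A$ is a $0$-certificate.*

**Proof** By Lemmas 2 and 6, each computed interval contains $[\underline f_A,\overline f_A]$, which contains the true score. Enlarging $A$ preserves every separation already obtained. □

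**Lemma 7 (One phase)** *Suppose phase $i$ enlarges $A$ to $A'$. Then, for every comparison set $Z$,*

$$bR_{A'}\le\frac{8\,|U|\,\mathrm{vol}(Z)}{K}.\tag{2}$$

*The added volume is $O(K\log c)$. Up to a polynomial in $i+\log(KT)$, the expected time of the phase is*

$$qm+\mathrm{vol}(A)+K\min\{K^\eta,1/(1-\alpha)\}.$$

**Proof** *Regret.* Steps 2 and 7 give $Ph\le h$ and $wP\le w$, and Lemma 6 gives $h\ge e_A$. Since $z_0$ is supported on $A$, we have $\nu H_A=bH_A$. Therefore

$$w\ge\nu G\Sigma\ge\nu H_AG\Sigma=bH_AG\Sigma.$$

Add $z_0$ to the vector that Lemma 5 provides for the first call of Spread. Add $u$ to the transposed vector for the second call. Each discarded entry of $\nu$ has $\nu(v)h(v)\le\rho\le\rho d(v)$. So the two sums satisfy Lemma 4 with $B=A'$ and $\kappa=4\rho$. This proves (2).

*Size.* Put $M=b\hat\omega=|U|\sum_{j=1}^c1/j\ge1$. The vector $h-H_Ah$ is supported on $A$ and is at most $2T$. Hence

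$$\nu h\le bH_Ah+2T\zeta\le M+1.$$

The entries of $Gr\le f$ sum to at most $T^2$, so

$$wr=w(I-P)Gr\le\nu\Sigma Gr+2\zeta T^2\le\nu h+1\le3M.$$

Both calls of Spread may therefore use $N=3M/\rho=O(K\log c)$. Since $\nu G\le bG$ and $\|b\|_1\le M/\xi$, we have $\zeta\le w\le TM/\xi+1$. Together with $\zeta\le h\le2T$, this gives $\log\Theta=O(i+\log T)$ in both calls.

*Representation.* The vectors $u$, $a$ and $z_0$ are supported on $A$. The vectors $r$ and $\nu-b$ have $O(n+\mathrm{vol}(A))$ nonzeros. The vectors $h$ and $w$ need $qn$ numbers each.

At a fixed node, all labels of one group whose pairs lie outside $A$ have the same interval. Break ties so that they occupy consecutive ranks, in order of label index, and store them as one block. The rank of a given pair is then found by binary search. Prefix sums of the harmonic series give the sum of $b$ over a block, and hence give $\nu\Sigma$.

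Finally, consider a pair $v\notin A$ with $\nu(v)=b(v)>0$. There $\hat\omega(v)\ge h(v)$, so $\nu(v)h(v)\le1/\mathrm{rank}(v)$. Such a pair survives in $\nu'$ only if its rank is below $1/\rho$. There are at most $|U|/\rho=K$ of these candidates, and we list them by scanning the blocks in order. Lemmas 1 and 5 now give the time bound. □

From here on, $\tilde O$ hides a power of $\log(KT/(\varepsilon\gamma))$. The exponent may depend on $\eta$.

**Theorem 2 (Computational cost)** *Fix $\eta>0$. Consider an instance as in Section 2, with margin $\gamma>0$ and $q$ label groups. Suppose it has an $\varepsilon$-certificate of volume $k$, where $0<\varepsilon\le1$. If $K\ge384k/\varepsilon$, then Algorithm 2 stops after $\tilde O(1)$ phases with $\mathrm{vol}(A)=\tilde O(K)$. Its expected time is*

$$\tilde O\big(qm+K\min\{K^\eta,1/(1-\alpha)\}\big).$$

*Without knowledge of $k$, $\varepsilon$ or $\gamma$, the exact labels can be computed within the same time bound with $K=k/\varepsilon$.*

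For $q=1$ the term $qm$ is absorbed, since $k\ge m$.

**Proof** Let $Z$ be the certificate and put $\delta=\varepsilon\gamma/8$.

*A pivot at each node.* Fix a node with winner $l$ and rival $j$, and omit the node from the notation. Put $\sigma=\underline f_Z(l)-\overline f_Z(j)$ and $\Omega=\omega_Z(l)+\omega_Z(j)$. Then $\sigma>\varepsilon\Omega$ and $\gamma\le\sigma+\Omega\le2\sigma/\varepsilon$. Hence $\sigma-\varepsilon\Omega/2\ge\sigma/2\ge2\delta$. So the number $\pi=\underline f_Z(l)-\frac\varepsilon2\omega_Z(l)-\delta$ satisfies

$$\overline f_Z(j)+\tfrac\varepsilon2\omega_Z(j)+\delta\le\pi\qquad\text{for all }j\ne l.\tag{3}$$

Disregard the first $O(\log(1/\delta))$ phases, so that $\xi\le\delta/4$. Call a pair *open* if its computed interval contains the pivot $\pi$ of its node. By nestedness, a pair that closes never reopens. A node with no open pair is decided in step 4, because the winning score lies above $\pi$ and all other scores lie below it.

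*Open pairs have large regret.* Lemmas 3 and 6, together with (3) for a rival and the definition of $\pi$ for the winner, show that every open pair satisfies

$$R_A\ge\tfrac\varepsilon2\omega_Z+\tfrac\delta2 .$$

Consequently, at an open pair,

$$\hat\omega\le\omega_Z+R_A+3\xi\le3R_A/\varepsilon.\tag{4}$$

*Open pairs have small rank.* Let $x\in U$ have $o_x\ge1$ open pairs. The labels with $\mathrm{hi}\ge\pi$ are exactly the winner and the open rivals. So every open pair has rank at most $o_x+1\le2o_x$. By (4), it has $b\ge\varepsilon/(6o_xR_A)$. Inequality (2) now gives

$$\sum_{x\in U}\frac1{o_x}\sum_{(x,l)\text{ open}}\frac{R_{A'}(x,l)}{R_A(x,l)}\;\le\;\frac{48\,|U|\,k}{\varepsilon K}\;\le\;\frac{|U|}8 .$$

For at least half of the nodes in $U$, the inner average is therefore at most $1/4$. Call the phase *good* for these nodes. At each of them, at least half of the open pairs lose at least half of their regret.

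*Counting phases.* Put $\lambda=\log_2(4T/\delta)$ and

$$\Phi(x)=\sum_{(x,l)\text{ open}}\log_2\frac{4R_A(x,l)}{\delta}.$$

Each term lies in $[1,\lambda]$, and $\Phi(x)$ never increases. A pair whose regret is halved lowers $\Phi(x)$ by at least one, whether it closes or stays open. So a good phase lowers $\Phi(x)$ by at least $o_x/2\ge\Phi(x)/(2\lambda)$.

While $x$ is undecided, $1\le\Phi(x)\le c\lambda$. Thus $x$ has at most $\Gamma=\lceil2\lambda\ln(c\lambda)\rceil+1$ good phases. If $|U|$ started at $n_0$ and stayed above $n_0/2$ for $4\Gamma$ phases, these $n_0$ nodes would have more than $\Gamma n_0$ good phases in total, which is impossible. Hence the algorithm stops after $O(\Gamma\log n)$ phases. Lemma 7 gives the bounds on volume and time.

*Removing the budget.* Interleave runs with $K=2^s$ for $s=0,1,\dots$, giving run $s$ a share of the time proportional to $(s+1)^{-2}$. Stop when one run finishes. Its answer is exact by Theorem 1. The least power of two that is at least $384k/\varepsilon$ is slowed by only $O(\log^2(k/\varepsilon))$. □

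### 3.6. Extension

Suppose only some nodes need labels. Initialize $U$ to those nodes, and require the margin and Definition 3 only there. The proofs are unchanged, and ties at other nodes are harmless.

The harmonic method of Zhu et al. (2003) also has the form (1). There $y=Y$, and each block of $P$ is the transition matrix with the seed rows set to zero. Assume that every node can reach a seed, and that we know a bound $T\ge n$ on the row and column sums of $G$. Only the first method of Lemma 5 used the damping parameter. The second method gives expected time $\tilde O(qm+(k/\varepsilon)^{1+\eta})$.

## 4. Theoretical evaluation

We report no experiments. This section relates the benchmark to familiar ways of saving work and examines the role of separation.

### 4.1. Efficiency

Let $F(x)=\sum_lf(x,l)$ and $0<\tau\le1$. Whenever the winner and a rival at some node $x$ differ by less than $\tau F(x)$, call both labels *contested*. Let $c'$ be the number of contested labels.

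**Lemma 8 (Small certificates)**

*(a) Assign the labels independently and uniformly to $q=\lceil30/\tau\rceil$ groups. With probability at least $1-1/n$, there is a $1$-certificate of volume $O(m(c'+\tau^{-1}\log(n/\tau)))$.*

*(b) Let $\ell=\lceil\ln(5n/\gamma)/(1-\alpha)\rceil$. For any grouping, the pairs $(x,l)$ such that $x$ reaches a seed of label $l$ within $\ell$ steps form a $1$-certificate.*

**Proof** An interval extended by its own width stays within twice that width of the true score.

(a) Put $\chi=\tau/(5\log_2(n^2q))$. Let $Z$ contain all pairs of contested labels and all pairs with $f\ge\chi F$. It has at most $c'+1/\chi$ pairs per node. Regard $F$ as a vector on $V$. Then $PF\le F$, so $f-\underline f_Z=H_Zf\le\chi F$.

For a fixed node and group, $e_Z/(\chi F)$ is thus a sum of independent $[0,1]$ variables with mean at most $\tau/(30\chi)$. By the Chernoff bound, such a sum reaches a value $t$ of at least six times its mean with probability at most $2^{-t}$. Take $t=\tau/(5\chi)$ and a union bound over the $nq$ choices. With probability at least $1-1/n$, all widths are below $\tau F/5$. This separates all scores that differ by at least $\tau F$. The remaining comparisons involve only contested labels, whose widths are zero.

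(b) Every walk of length at most $\ell$ to a seed is counted in the lower bound of that seed's label. Hence $\omega_Z\le e_Z\le n\alpha^{\ell+1}\le\gamma/5$. □

Part (a) shows that the benchmark includes the savings from hashing labels and from refining only contested labels. Part (b) shows that it includes the savings from locality. For example, take bounded-degree undirected graphs with polynomial ball growth, fixed $\alpha$ and $\gamma\ge n^{-O(1)}$. Theorem 2 then gives $\tilde O(n)$ time for every $c$, whereas one iteration over all pairs takes $\Omega(cn)$.

A union of sets that certify different nodes certifies all of those nodes. So, for the given grouping, the algorithm also competes with every mixture of such rules across the graph.

### 4.2. Role of separation

Competing with $0$-certificates would have consequences beyond label propagation. In the *listed reachability* problem, we are given an acyclic digraph with $N$ vertices, in- and out-degrees at most two, and depth $\ell=O(\log N)$. We are also given pairs $(s_i,t_i)$ with distinct sources and distinct targets. The question is whether every $s_i$ reaches $t_i$.

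This includes deciding whether every edge of a graph lies in a triangle. Take three copies of the vertex set and join consecutive copies along the edges. For each edge $uv$, attach a source to the first copy of $u$ and a target to the third copy of $v$. Then reduce the degrees with binary trees. We know of no almost linear time algorithm for either problem.

**Theorem 3 (Unseparated certificates)** *Let $k_0$ be the least volume of a $0$-certificate with one group, and fix $a\ge1$. Suppose an always-correct algorithm labels row-stochastic instances in expected time $k_0^a\log^{O(1)}(T/\gamma)$. Then listed reachability can be decided with one-sided error in time $N^a\log^{O(1)}N$.*

**Proof** Put $\alpha=1/2$ and $\iota=20^{-\ell-3}$. Add seeds $v_\bot,v_0,v_1,v_2,\dots$, each with a loop of weight one and its own label $l_\bot,l_0,l_1,l_2,\dots$. A vertex of the digraph puts weight $0.1$ on each outgoing arc, weight $0.1$ on $v_i$ if it equals $t_i$, and its remaining weight on $v_\bot$. For each $i$, a new node $x_i$ puts weights $0.45$, $0.45+\iota$ and $0.1-\iota$ on $v_i$, $v_0$ and $s_i$. Then

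$$f(x_i,l_i)-f(x_i,l_0)=\tfrac12\big((0.1-\iota)f(s_i,l_i)-\iota\big).$$

If $s_i$ does not reach $t_i$, this equals $-\iota/2$. Otherwise a single path contributes at least $20^{-\ell-1}$ to $f(s_i,l_i)$, which makes the difference at least $\iota$. All other labels total at most $0.05$ at $x_i$. At a vertex of the digraph, $l_\bot$ scores at least $0.35$ out of a total of at most $0.5$. So we may take $\gamma=\iota/2$, and $x_i$ receives $l_i$ exactly when $s_i$ reaches $t_i$.

On a yes-instance, select all pairs of $l_\bot$ and $l_0$. For each $l_i$, select $x_i$, $v_i$ and one path from $s_i$ to $t_i$. The volume is $O(N\log N)$. The selected equations force $l_i$ above $l_0$ at $x_i$. The caps leave at most $0.05$ for other labels at $x_i$, at most $0.15$ for rivals at vertices of the digraph, and nothing for rivals at seeds. Thus the set is a $0$-certificate.

Run the assumed algorithm for twice its time bound on yes-instances. Answer yes exactly if it finishes and gives every $x_i$ the label $l_i$. By Markov's inequality, a yes-instance is accepted with probability at least $1/2$. A no-instance is never accepted. □

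## 5. Conclusions

We determined what any set of propagation equations, with nonnegativity and caps on total scores, implies about the labels. For nonnegative weights and no ties, a single algorithm finds the exact labels in time almost linear in the volume of the best such set with constant separation, up to the stated logarithmic factors.

The guarantee is relative to this class of certificates. It does not compare with signed sketches, Monte Carlo estimates, or arguments that implicitly use all equations. Theorem 3 gives evidence that some dependence on separation is needed, but we have not shown that the factor $1/\varepsilon$ is optimal. Negative weights also remain open.
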